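# A Short Proof of Event-Triggered Synchronization with a Dwell Time for Undirected Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note gives a short proof of a theorem of Liu, Cao, De Persis and Hendrickx. The theorem concerns identical linear nodes on a fixed, connected, undirected graph, with ideal communication and a gain that synchronizes the continuously coupled network. It states that a distributed event-triggering rule, with an explicit threshold and dwell time, gives asymptotic synchronization without Zeno behaviour. Firstly, we show that the triggering inequality, which is not enforced during the dwell time, still holds there in the $L_2$ sense. Then, one integration of a Lyapunov inequality proves the theorem with its original constants.

## 1 Introduction

In event-triggered control (ETC) of a network, a node transmits only when the information held by its neighbours has become too inaccurate. The event-triggering rule (ETR) must transmit often enough to synchronize the nodes. It must also exclude Zeno behaviour, that is, infinitely many events in finite time (see Nowzari et al. (2019) for a survey).

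Early work on a single control loop bounded the inter-event times through a differential inequality for the ratio of the error to the state (Tabuada (2007)). A later approach imposes a dwell time after each event (Tallapragada and Chopra (2014)). Zeno behaviour is then impossible, but the error goes unchecked while the node waits. Such waiting periods have been analysed with clock-dependent Lyapunov functions in Abdelrahim et al. (2016), by switching between sampled-data and event-triggered models in Selivanov and Fridman (2016), and for multi-agent systems with zero-order holds in Xiao et al. (2017).

For networks with general linear nodes and model-based estimators, Liu et al. (2017, Theorem 1) proved asymptotic synchronization under a distributed ETR with a dwell time. Theirs is the only proof of this theorem known to us. It bounds the error of each node, at every instant, by the disagreement of the whole network. To do so, it considers the first time at which the bound could fail, differentiates a quotient of norms, solves a comparison equation, and converts in both directions between two measures of disagreement.

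In this note, we prove the same theorem without these steps. Firstly, we bound the error in $L_2$ rather than pointwise. This takes one application of the Cauchy–Schwarz inequality. Secondly, the bound involves one node at a time and uses nothing about the graph or the stability of the network, so no bootstrapping is needed. Thirdly, the parameters enter only through two inequalities, each of which is checked in one line for the original constants.

The general ideas are not new. Small-gain analysis of sampling errors appears in Nešić and Teel (2004) and Mirkin (2007), and integral triggering conditions appear in Mousavi et al. (2015). Closest in method are Selivanov and Fridman (2016), who treat waiting and monitoring intervals separately, and Zhang and Li (2022), who regard the sampling errors of event-triggered consensus as outputs of operators with finite $L_2$ gain. The coordinates and the Lyapunov function below are those of Liu et al. (2017). Our contribution is the observation that, under their ETR, both kinds of interval obey the same local $L_2$ bound, and that this bound suffices.

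## 2 Network Model and Preliminaries

*Notation:* We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and $\otimes$ for the Kronecker product. For a signal $w$ and $T\ge t_0$, let
$$\|w\|_T=\Big(\int_{t_0}^T\|w(t)\|^2\,dt\Big)^{1/2}.$$
A node variable without its index denotes the stack over all nodes, e.g., $x=(x_1^\top,\dots,x_N^\top)^\top$.

Fix a connected undirected graph on $N\ge2$ nodes, with weights $a_{ij}=a_{ji}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $H\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $K\in\mathbb R^{m\times n}$. The network is
$$\dot x_i=Hx_i+BK\hat z_i,\qquad \hat z_i=\sum_{j=1}^Na_{ij}(\hat x_j-\hat x_i),\tag{1}$$
so that $\hat z=-(L\otimes I_n)\hat x$. Node $i$ has event times $t_0=t^i_0<t^i_1<\cdots$, and its estimator obeys
$$\hat x_i(t^i_k)=x_i(t^i_k),\qquad \dot{\hat x}_i=H\hat x_i\quad\text{on }[t^i_k,t^i_{k+1}).\tag{2}$$
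This is network (7) of Liu et al. (2017), in which communication has no delays or losses. Given a threshold $\rho>0$ and dwell times $\tau_i>0$, the ETR is
$$t^i_{k+1}=\inf\big\{t\ge t^i_k+\tau_i \;\big|\; \|e_i(t)\|>\rho\|\hat z_i(t)\|\big\},\tag{3}$$
where $e_i=\hat x_i-x_i$ and $\inf\emptyset=\infty$.

**Definition 1.** The network *synchronizes asymptotically* if $x_i(t)-x_j(t)\to0$ as $t\to\infty$, for all $i,j$ and all initial states.

Let $H_i=H-\lambda_iBK$. We assume throughout that there are symmetric positive definite matrices $P_i$ with
$$H_i^\top P_i+P_iH_i\le-2I_n,\qquad i=2,\dots,N,\tag{4}$$
and we set $\alpha=\max_{i\ge2}\lambda_i\|P_iBK\|$. Liu et al. (2017) assume (4) with equality. In either form, such matrices exist exactly when every $H_i$ is Hurwitz.

**Remark 1.** By (3), the events of node $i$ are at least $\tau_i$ apart. Every bounded interval therefore contains finitely many events, and there is no Zeno behaviour. Between events, (1)–(2) is a linear differential equation. Hence solutions exist for all $t\ge t_0$, the state $x$ is continuous and piecewise $C^1$, and all norms $\|\cdot\|_T$ below are finite. The order in which simultaneous events are processed plays no role in the proof.

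## 3 Event-Triggered Control

Let the columns of $\Phi\in\mathbb R^{N\times(N-1)}$ be orthonormal eigenvectors of $L$ for $\lambda_2,\dots,\lambda_N$. Then $L=\Phi\Lambda_1\Phi^\top$ with $\Lambda_1=\operatorname{diag}(\lambda_2,\dots,\lambda_N)$. Put $\bar\Phi=\Phi\otimes I_n$ and $y=\bar\Phi^\top x$. The columns of $\Phi$ span the orthogonal complement of the constant vectors, so $\|y\|^2=\sum_i\|x_i-\bar x\|^2$, where $\bar x$ is the mean of the $x_i$. It therefore suffices to prove that $y\to0$.

From $\hat x=x+e$ we get $\hat z=-(\Phi\Lambda_1\otimes I_n)(y+\bar\Phi^\top e)$. Taking norms, and substituting into (1), gives respectively
$$\|\hat z\|\le\lambda_N(\|y\|+\|e\|),\tag{5}$$
$$\dot y=\bar Hy-(\Lambda_1\otimes BK)\bar\Phi^\top e,\tag{6}$$
where $\bar H=\operatorname{diag}(H_2,\dots,H_N)$. The following lemma deals with the dwell time.

**Lemma 1.** *If $\int_0^{\tau_i}\|\mathrm e^{Hs}BK\|\,ds\le\rho$, then $\|e_i\|_T\le\rho\|\hat z_i\|_T$ for every $T\ge t_0$.*

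**Proof.** Cut $[t_0,T]$ at the times $t^i_k$ and $t^i_k+\tau_i$. It suffices to show that $\int_J\|e_i\|^2\le\rho^2\int_J\|\hat z_i\|^2$ for each of the finitely many resulting intervals $J$.

If $J\subseteq[t^i_k+\tau_i,t^i_{k+1})$, then $\|e_i\|\le\rho\|\hat z_i\|$ on $J$ by (3).

Otherwise, $J$ starts at some $t^i_k$ and has length at most $\tau_i$. On $J$ we have $\dot e_i=He_i-BK\hat z_i$ with $e_i(t^i_k)=0$. Let $g(s)=\|\mathrm e^{Hs}BK\|$. Variation of constants and the Cauchy–Schwarz inequality give, for $t\in J$,
$$\|e_i(t)\|^2\le\Big(\int_{t^i_k}^tg(t-s)\|\hat z_i(s)\|\,ds\Big)^2\le\rho\int_{t^i_k}^tg(t-s)\|\hat z_i(s)\|^2\,ds.$$
Integrate over $t\in J$ and exchange the order of integration. For each $s$, the integral of $g(t-s)$ over $t$ is at most $\int_0^{\tau_i}g\le\rho$, which gives the claim. $\square$

The constants of Liu et al. (2017), defined for $BK\ne0$ and $\delta\in(0,1)$, are
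$$\rho=\frac{\delta}{\lambda_N\sqrt{2N(\alpha^2+\delta^2)}},\qquad \tau^*=\frac1a\ln\Big(\frac{a\rho}{b\rho_1}+1\Big),\tag{7}$$
where
$$\rho_1=\frac1{\lambda_2}\Big(\frac{\delta}{\sqrt{2(\alpha^2+\delta^2)}}+1\Big),\qquad a=\|H\|+\|\bar H\|+\lambda_N\frac\delta\alpha\|BK\|,\qquad b=\lambda_N\|BK\|\Big(1+\frac\delta\alpha\Big).$$
Their theorem is the case $\tau_i=\tau^*$ of the last assertion below.

**Theorem 1.** *Consider network (1)–(2) on a connected undirected graph, and assume (4). If*
$$\rho\lambda_N(1+\alpha)<1\qquad\text{and}\qquad\int_0^{\tau_i}\|\mathrm e^{Hs}BK\|\,ds\le\rho\quad\text{for all }i,\tag{8}$$
*then under ETR (3) the network synchronizes asymptotically and has no Zeno behaviour. In particular, this holds for $\rho$ as in (7) and any $\tau_i\in(0,\tau^*]$.*

**Proof.** Zeno behaviour was excluded in Remark 1. Squaring the bound of Lemma 1, summing over $i$ and using (5) gives
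$$\|e\|_T\le\rho\|\hat z\|_T\le\rho\lambda_N(\|y\|_T+\|e\|_T).$$
Hence $\|e\|_T\le c\|y\|_T$ with $c=\rho\lambda_N/(1-\rho\lambda_N)$, and $\alpha c<1$ by (8).

Let $V=y^\top Py$ with $P=\operatorname{diag}(P_2,\dots,P_N)$. By (4) and (6), between events,
$$\dot V\le-2\|y\|^2+2\alpha\|y\|\|e\|\le-\|y\|^2+\alpha^2\|e\|^2.$$
Since $V$ is continuous, integration yields
$$V(T)+(1-\alpha^2c^2)\|y\|_T^2\le V(t_0)\qquad\text{for all }T\ge t_0.\tag{9}$$
Thus $y$ is square integrable on $[t_0,\infty)$. So is $e$, and by (6) so is $\dot y$. Therefore $\frac{d}{dt}\|y\|^2=2y^\top\dot y$ is integrable, and $\|y\|^2$ has a limit. The limit is zero because $\|y\|^2$ is integrable. This proves synchronization.

It remains to check (8) for the constants (7). Using $(\alpha+\delta)^2\le2(\alpha^2+\delta^2)$ and $b\rho_1\ge\|BK\|\lambda_N/\lambda_2\ge\|BK\|$, we have
$$\rho\lambda_N\Big(1+\frac\alpha\delta\Big)=\frac{\alpha+\delta}{\sqrt{2N(\alpha^2+\delta^2)}}\le\frac1{\sqrt N}<1,\tag{10}$$
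$$\int_0^{\tau^*}\mathrm e^{as}\|BK\|\,ds=\frac{\|BK\|}{b\rho_1}\,\rho\le\rho.\tag{11}$$
These imply (8), because $\delta<1$ and $\|H\|\le a$. $\square$

**Remark 2.** The original proof ends with $\dot V\le-2(1-\delta)\|y\|^2$, which implies
$$V(t)\le\mathrm e^{-2\mu(t-t_0)}V(t_0),\qquad\mu=(1-\delta)/\|P\|.$$
Our argument does not show that $V$ is monotone, which the theorem does not assert. It does recover this decay bound for the constants (7).

To see this, multiply $x$ and $\hat x$ by $\mathrm e^{\mu(t-t_0)}$. The result solves (1)–(3), with the same event times, for the matrix $H+\mu I_n$. For this matrix, (4) holds with $P_i/\delta$, so $\alpha$ becomes $\alpha/\delta$. Moreover, (4) gives $\|\bar H\|\|P\|\ge1$, so $\mu\le\|\bar H\|$ and $\|H+\mu I_n\|\le a$. Hence (10) and (11) give (8) for the rescaled network, and (9) for that network yields the bound.

**Remark 3.** Liu et al. (2017, Remark 3) ask how global parameters such as $N$ could be replaced by local ones. Conditions (8) do not contain $N$, and they involve the graph only through upper bounds on $\lambda_N$ and $\alpha$. These two bounds are still global, so this is only a partial answer.

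## 4 An Example

To illustrate (8), take the node parameters used by Liu et al. (2017):
$$H=\begin{pmatrix}0&-0.5\\0.5&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad K=\begin{pmatrix}-0.5&1\end{pmatrix}.$$
Place $N\ge5$ nodes on a ring, and link node $i$ to nodes $i\pm1$ and $i\pm2$ with unit weights. The Laplacian eigenvalues have the form
$$4-2\cos\theta-2\cos2\theta=\tfrac{25}4-\big(2\cos\theta+\tfrac12\big)^2,$$
so $\lambda_N\le25/4$.

Each $H_i$ has negative trace and positive determinant, and is therefore Hurwitz. Taking equality in (4) and reading off the diagonal entries gives
$$\lambda_iP_iB=\frac1{1+\lambda_i}\begin{pmatrix}-2\lambda_i\\2+\lambda_i\end{pmatrix},$$
which has norm at most $\sqrt5$. As $\|K\|=\sqrt5/2$, we obtain $\alpha\le5/2$. Also, $\mathrm e^{Hs}$ is a rotation, so $\|\mathrm e^{Hs}BK\|=\sqrt5/2$.

Consequently, $\rho=0.04$ and $\tau_i=0.035$ satisfy (8) for every $N\ge5$. For $N=10$, Liu et al. (2017) report $\tau^*=0.0013$. They also report $\alpha=2.9061$, which exceeds the bound just derived; our choice satisfies (8) with that value as well.

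## 5 Conclusion

For identical linear nodes on a connected undirected graph, under assumption (4), the synchronization theorem of Liu et al. (2017) follows from a single-node $L_2$ estimate and an integrated Lyapunov inequality. The proof keeps the original threshold, dwell time and decay rate, and it applies to all parameters satisfying (8). Delays, packet losses and a fully local choice of parameters have not been treated.
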